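\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\SF}{\mathcal{S}\mathcal{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\newcommand{\rankpsd}{\rank_{\textup{psd}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
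\newtheorem{problem}[theorem]{Problem}

\title[Connecting positive semidefinite factorizations]{The Size Needed to Connect\\ Positive Semidefinite Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two positive semidefinite (psd) factorizations of a nonnegative matrix, of sizes $k$ and $\ell$, can always be joined, up to a change of basis, by a path of factorizations of size $k+\ell-1$. We prove this bound and show that it is optimal for $k\ge 10^5$ and $k\le \ell\le k\lfloor k^{1/5}/10\rfloor$, even for positive integer matrices of psd rank $k$ and rank $\binom{k+1}{2}$. Thus, for large $k$, connecting two optimal factorizations takes size exactly $2k-1$ in the worst case, and no fixed multiple of the psd rank guarantees a connected space of factorizations. In the same range of $k$ and $\ell$, fitting a matrix of psd rank $k$ by least squares with factors of size $\ell$ can have spurious local minima. The matrices come from a compactness argument and are not explicit.
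\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A rank factorization of a real matrix is unique up to a change of basis in the intermediate space. Uniqueness is lost when the factors have to lie in a convex cone, and the set of all factorizations then has a topology worth studying. For nonnegative factorizations this set is the space of explanations of a joint distribution by a hidden variable. Mond, Smith and van Straten \cite{MSvS} showed that it can be disconnected.

This paper concerns the cone of positive semidefinite (psd) matrices. A \emph{psd factorization} of size $m$ of a nonnegative matrix $M$ assigns real $m\times m$ psd matrices $A_i$ to the rows and $B_j$ to the columns so that
\[
M_{ij}=\trace(A_iB_j).
\]
The least possible size is the \emph{psd rank} of $M$. Such factorizations encode semidefinite lifts of convex sets and quantum protocols for generating correlations; see the survey of Fawzi, Gouveia, Parrilo, Robinson and Thomas \cite{FGPRT}.

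That survey introduced the space of psd factorizations modulo changes of basis. Its authors considered matrices of psd rank $k$ whose rank has the largest possible value $\binom{k+1}{2}$. They proved that the space of factorizations of size $k$ is connected when $k=2$, and asked about larger $k$ \cite[Proposition~7.9, Problem~9.4]{FGPRT}. The case $k=2$ was studied further in \cite{KRR,DHKM}. Recently Colbrook and Stepaniants \cite[Theorems~12.1 and~12.3]{CS} gave disconnected examples for every $k\ge3$.

A comment following Problem~9.4 in \cite{FGPRT} points to a quantitative question. It observes that the disconnected nonnegative factorizations of \cite{MSvS} become connected once they are given the extra room of the cone of $3\times3$ psd matrices. How much room is needed to connect two psd factorizations? Direct sums show that size $2k$ is enough for two factorizations of size $k$, and the examples of \cite{CS} show that size $k$ is not. To our knowledge it was open whether size $k+1$ is always enough.

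We show that the answer is exactly $2k-1$ for all $k\ge10^5$. More generally, factorizations of sizes $k$ and $\ell$ can always be connected at size $k+\ell-1$, and this is optimal when $k\ge 10^5$ and $k\le\ell\le k\lfloor k^{1/5}/10\rfloor$. Our examples have psd rank $k$ and rank $\binom{k+1}{2}$. So even in the setting of \cite[Problem~9.4]{FGPRT}, the space of factorizations can be disconnected at an arbitrarily large multiple of the psd rank.

This has a consequence for computation. Psd factorizations are usually sought by local minimization of a least squares error \cite{VGG,LLTF}. For the Burer--Monteiro factorization of a smooth strongly convex problem, spurious local minima disappear when the search rank exceeds the true rank by a factor that depends only on the condition number \cite{Zhang}. We show that no constant factor has this effect for psd factorization.

The difficulty in the lower bound is the loss of linearity. If $M$ has rank $\binom{k+1}{2}$, then factors of size $k$ depend linearly on the rows and columns of $M$ \cite[Proposition~7.3]{FGPRT}. Larger factors need not do so. We therefore work with an infinite matrix and expand semialgebraic factorizations at generic points, a device also used in \cite{Scheiderer,Fawzi} to rule out semidefinite representations. The main step says that below size $k+\ell-1$, either the row factors or the column factors have small effective rank, but not both. It is similar in spirit to the rigidity theorems for maps between balls and hyperquadrics whose target has less than about twice the dimension of the source \cite{Faran,Gao}, although we do not use those results.

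\subsection{Paper outline}
Section~\ref{sec:results} gives the definitions, proves the upper bound and states the main theorems. Section~\ref{sec:construction} builds an infinite matrix with two natural factorizations from a generic bilinear map, and Section~\ref{sec:zeroset} studies functions on its zero set. Section~\ref{sec:analytic} shows that its small analytic factorizations fall into two types. In Section~\ref{sec:finite} we remove analyticity and pass to a finite matrix. Section~\ref{sec:minima} treats local minima, and Section~\ref{sec:open} lists open questions.

\section{Definitions and main results}\label{sec:results}

We write $\Sym^m$ for the real symmetric $m\times m$ matrices, $\Sym^m_+$ for the psd cone, and $\langle A,B\rangle=\trace(AB)$. Norms of vectors are Euclidean and norms of matrices are Frobenius.

\subsection{Linking factorizations}
For $M\in\RR^{p\times q}_+$, let $\SF_m(M)\subseteq(\Sym^m_+)^{p+q}$ be the set of its psd factorizations of size $m$. A matrix $L\in GL(m)$ acts on it by $(A_i,B_j)\mapsto(L^TA_iL,\,L^{-1}B_jL^{-T})$. We regard a smaller factorization as an element of $\SF_m(M)$ by bordering its factors with zeros.

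\begin{definition}
Two factorizations of $M$ of size at most $m$ are \emph{linked at size $m$} if their orbits lie in the same connected component of $\SF_m(M)/GL(m)$.
\end{definition}

Interpolating inside a direct sum links any two factorizations. One dimension can be saved by letting the interpolation weight depend on the row. The formula below is the usual psd completion of two blocks that share one diagonal entry \cite{GJSW}.

\begin{proposition}\label{prop:upper}
Two psd factorizations of $M$ of sizes $k$ and $\ell$ are joined by a path in $\SF_{k+\ell-1}(M)/GL(k+\ell-1)$.
\end{proposition}

\begin{proof}
Call them $(A_i,B_j)$ and $(A_i',B_j')$. The factors of zero rows of $M$ can be scaled to zero and kept there, so we may assume that $M$ has no zero row. Choose unit vectors $f\in\RR^k$ and $f'\in\RR^\ell$ such that all $\alpha_i=f^TA_if$ and $\alpha'_i=f'^TA'_if'$ are positive. Put $y_i=A_if/\sqrt{\alpha_i}$ and $y_i'=A'_if'/\sqrt{\alpha'_i}$. Then $A_i-y_iy_i^T$ is psd and annihilates $f$, and likewise for the primed matrices. For $\tau\in[0,1]$ define
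\[
\lambda_i=\frac{(1-\tau)\alpha'_i}{(1-\tau)\alpha'_i+\tau\alpha_i},\qquad
x_i=\begin{bmatrix}\sqrt{\lambda_i}\,y_i\\ \sqrt{1-\lambda_i}\,y'_i\end{bmatrix},\qquad
\nu_\tau=\begin{bmatrix}\sqrt{\tau}\,f\\-\sqrt{1-\tau}\,f'\end{bmatrix},
\]
and
\[
\widehat A_i=x_ix_i^T+\begin{bmatrix}\lambda_i(A_i-y_iy_i^T)&0\\0&(1-\lambda_i)(A'_i-y'_iy_i'^T)\end{bmatrix},\qquad
\widehat B_j=\begin{bmatrix}B_j&0\\0&B'_j\end{bmatrix}.
\]
These matrices are psd. The diagonal blocks of $\widehat A_i$ are $\lambda_iA_i$ and $(1-\lambda_i)A_i'$, so $\langle\widehat A_i,\widehat B_j\rangle=M_{ij}$. The choice of $\lambda_i$ gives $x_i^T\nu_\tau=0$, and hence $\widehat A_i\nu_\tau=0$. Compressing all factors to $\nu_\tau^\perp$, in a continuously varying orthonormal basis, gives a path in $\SF_{k+\ell-1}(M)$.

At $\tau=0$ this factorization has the form $(A_i\oplus0,\,B_j\oplus E_j)$ in a suitable basis, and we can scale the $E_j$ to zero. The end $\tau=1$ is treated in the same way.
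\end{proof}

\subsection{Lower bounds}
Our main result is that a second dimension cannot be saved.

\begin{theorem}\label{thm:main}
Let $d,k,\ell$ be positive integers with $k\ge(10d)^5$ and $k\le\ell\le dk$. There is a matrix $M$ with positive integer entries, $\rank(M)=\binom{k+1}{2}$ and $\rankpsd(M)=k$, which has factorizations of sizes $k$ and $\ell$ that are not linked at any size $m$ with $\ell\le m\le k+\ell-2$.
\end{theorem}

Taking $\ell=k$ and $\ell=dk$ gives the two statements below.

\begin{corollary}\label{cor:main}
\begin{itemize}
\item[(i)] Let $k\ge10^5$. The least $m$ such that any two size $k$ factorizations of any matrix of psd rank $k$ are linked at size $m$ is $2k-1$.
\item[(ii)] For every positive integer $d$ there is a matrix $M$ such that $\SF_m(M)/GL(m)$ is disconnected for $m=d\cdot\rankpsd(M)$.
\end{itemize}
\end{corollary}

The same construction produces spurious local minima.

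\begin{theorem}\label{thm:minima}
For $d,k,\ell$ as in Theorem~\ref{thm:main}, there is a nonnegative matrix $N$ of rank $\binom{k+1}{2}$ and psd rank $k$ such that the error
\[
\sum_{i,j}\bigl(\langle A_i,B_j\rangle-N_{ij}\bigr)^2,\qquad A_i,B_j\in\Sym^\ell_+,
\]
has a local minimum with positive value. Every path from this local minimum to a point of smaller error passes through a point of larger error.
\end{theorem}

\subsection{Invariants and rescaling}
For psd matrices $A$ and $B$, the rank of $AB$ is the rank of the Euclidean pairing on $\range(A)\times\range(B)$. In particular it is monotone in the two ranges. Let $\sigma_j(AB)$ be the $j$th elementary symmetric function of the eigenvalues of $AB$. These are the eigenvalues of $A^{1/2}BA^{1/2}$, so
\begin{equation}\label{eq:sigma}
\sigma_j(AB)\ge0,\qquad\text{with equality if and only if }\rank(AB)<j.
\end{equation}
By an \emph{invariant} we mean a polynomial in finitely many quantities $\sigma_j(AB)$, where $A$ is a finite sum of row factors and $B$ is a finite sum of column factors. Invariants are continuous, constant on orbits, and unchanged by bordering with zeros.

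The next lemma is a variant of the rescalings in \cite{BDP} and \cite[Section~6]{FGPRT}.

\begin{lemma}\label{lem:rescale}
Let $(A_i,B_j)$ be a size $m$ factorization of a finite matrix $N$, and let $\omega_i>0$. Then $N$ has a size $m$ factorization $(A_i',B_j')$ with the same values of all invariants and with
\[
\trace A_i'\le m\,\omega_i,\qquad \trace B'_j\le\max_i N_{ij}/\omega_i.
\]
\end{lemma}

\begin{proof}
Let $R$ be the sum of the ranges of the $A_i$. Choose $S$ in the convex hull of the $A_i/\omega_i$ to maximize the determinant on $R$, and let $S^{-1}$ denote its pseudoinverse. Differentiating $\log\det$ along the segment from $S$ to $A_i/\omega_i$ gives $\trace(S^{-1}A_i)\le\omega_i\dim R$. Set $A'_i=S^{-1/2}A_iS^{-1/2}$ and $B'_j=S^{1/2}B_jS^{1/2}$. Since $\trace B_j'=\langle S,B_j\rangle$, both bounds hold. For sums $A$ and $B$ of factors, $A'B'=S^{-1/2}ABS^{1/2}$ has the same characteristic polynomial as $S^{1/2}S^{-1/2}AB=AB$.
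\end{proof}

\section{The construction}\label{sec:construction}

From now on $d,k,\ell$ are as in Theorem~\ref{thm:main}, and
\[
m=k+\ell-2,\qquad w=d+2,\qquad t=2w,\qquad c=t^2+1,\qquad n=\lfloor k/c\rfloor-3.
\]
We have $w\le3d$, $t+1\le7d$, $c\le37d^2$ and $n\ge k/(2c)$. With $k\ge10^5d^5$ this gives
\begin{equation}\label{eq:numbers}
k\ge cw^3+2cw(t+1),\qquad n>5,\qquad \binom{n+1}{2}>3dk>m+\ell.
\end{equation}

\subsection{An infinite matrix with two factorizations}
Let $\beta:\RR^k\times\RR^\ell\to\RR^c$ be bilinear. Write $\beta(u,v)=(u^TC_1v,\dots,u^TC_cv)$, and put $C_z=\sum_iz_iC_i$ for $z\in\RR^c$. We study the infinite matrix
\[
M_\beta(u,v)=\|\beta(u,v)\|^2,
\]
indexed by nonzero $u\in\RR^k$ and $v\in\RR^\ell$. A factorization of $M_\beta$ is any pair of psd-valued functions with $\langle A(u),B(v)\rangle=M_\beta(u,v)$. No regularity is assumed.

\begin{example}\label{ex:two}
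The matrix $M_\beta$ has the factorizations
\[
\begin{aligned}
\cF&:\quad A(u)=uu^T, & B(v)&=\sum_iC_ivv^TC_i^T,\\
\cF'&:\quad A(u)=\sum_iC_i^Tuu^TC_i,\quad & B(v)&=vv^T,
\end{aligned}
\]
of sizes $k$ and $\ell$. The first has rank one factors on the rows, and the second has them on the columns. $\lozenge$
\end{example}

We will separate $\cF$ from $\cF'$ by the following weak form of this difference.

\begin{definition}\label{def:type}
A factorization has \emph{row type} on a set $\Omega\times\Omega'\subseteq\RR^k\times\RR^\ell$ if
\[
\rank\bigl(A(u)(B(v_1)+\dots+B(v_j))\bigr)\le t
\]
for all $u\in\Omega$ and all finite lists $v_1,\dots,v_j\in\Omega'$. It has \emph{column type} there if the same holds with the roles of rows and columns exchanged.
\end{definition}

\subsection{Pencils of small rank}
A \emph{pencil} is a linear map $H$ from a real vector space to $\RR^{r\times s}$. Its \emph{rank} is the largest rank of a matrix $H(z)$. Its \emph{column space} is the span of the columns of all $H(z)$, and its \emph{height} is the dimension of that space. Its \emph{width} is the height of the transposed pencil. The following facts are classical \cite{Atkinson,EH}, and we include a proof of the form we need.

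\begin{lemma}\label{lem:pencil}
Let $H$ be a pencil.
\begin{itemize}
\item[(i)] If $H$ has rank at most one, then its height or its width is at most one.
\item[(ii)] If $H$ has rank at most two, then its column space is spanned by the values of at most two of its columns.
\item[(iii)] If $H$ has rank at most two, and height and width at least four, then
\[
H(z)=x\,\gamma(z)^T+\alpha(z)\,y^T
\]
for some vectors $x,y$ and linear maps $\alpha,\gamma$. In any such expression $x$ and $y$ are nonzero, and the lines they span depend only on $H$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $H(z_0)$ have maximal rank $\rho$. Choose bases in which $H(z_0)=I_\rho\oplus0$, and split $H(z)$ into blocks $H_{11},H_{12},H_{21},H_{22}$ accordingly. For small $\eps$, the Schur complement
$\eps H_{22}-\eps^2H_{21}(I+\eps H_{11})^{-1}H_{12}$
of $H(z_0+\eps z)$ vanishes. Hence, for all $z$,
\[
H_{22}=0,\qquad H_{21}H_{12}=0,\qquad H_{21}H_{11}H_{12}=0.
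\]
If $\rho=1$, the second identity forces $H_{12}\equiv0$ or $H_{21}\equiv0$, which proves (i). The first identity says that every $H(z)$ maps $\ker H(z_0)$ into the image of $H(z_0)$. This kernel has a complement spanned by $\rho$ of the original coordinate vectors, which proves (ii).

In (iii) we have $\rho=2$ by (i). Also $H_{21}\not\equiv0$, and $H_{12}$ has width at least two. The second identity shows that $H_{12}$ has rank one, so it has height one by (i). After a change of bases preserving $H(z_0)$, only its first row is nonzero. The second identity now makes the first column of $H_{21}$ zero, and the third makes the $(2,1)$ entry of $H_{11}$ zero. So $H$ is supported on one row and one column, which is the stated form.

Modulo $x$ the pencil has width at most one, so $x\ne0$. If two different lines had this property, then $H$ would have width at most two. The argument for $y$ is the same.
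\end{proof}

\subsection{Generic bilinear maps}
For a pencil $H$ on $\RR^c$, let $K(\beta,H)$ be the $k\times\ell$ block matrix whose $(i,j)$ block is $H(\beta(e_i,e_j))$.

\begin{proposition}\label{prop:generic}
There is a bilinear map $\beta$ with rational coefficients such that:
\begin{itemize}
\item[(G1)] $\rank C_z\ge k-c$ for all $z\ne0$;
\item[(G2)] the linear maps $\beta(u,\cdot)$ and $\beta(\cdot,v)$ have rank at least $c-d$ for all nonzero $u$ and $v$;
\item[(G3)] $\rank K(\beta,H)\ge\ell+2k-cw^3$ for every pencil $H:\RR^c\to\RR^{w\times w}$ of height $w$ and rank at least three;
\item[(G4)] the matrices $\sum_iC_ivv^TC_i^T$, $v\in\RR^\ell$, span $\Sym^k$.
\end{itemize}
\end{proposition}

\begin{proof}
It suffices to show that each condition fails on a semialgebraic set of positive codimension.

(G1) For fixed $z$, failure has codimension at least $(c+1)^2$. The line through $z$ has only $c-1$ parameters.

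(G2) If $\beta(\cdot,v)$ has rank below $c-d$, then $C_zv=0$ for all $z$ in a subspace $W$ of dimension $d+1$. These are $(d+1)k$ independent linear conditions on $\beta$. The pair $(\RR v,W)$ has fewer than $\ell+(d+1)c\le(d+1)k$ parameters. The count for $\beta(u,\cdot)$ has at least as many conditions and at most as many parameters.

(G3) Fix $H$. We can greedily choose $z_1,\dots,z_d$ so that $[H(z_1)\ \cdots\ H(z_j)]$ has rank at least $j+2$ for every $j\le d$. Split the coordinates of $v$ into $k$ groups $(v_{i,1},\dots,v_{i,\ell_i})$ with $1\le\ell_i\le d$, and let
\[
\beta_i(u,v)=u_i\sum_{j=1}^{\ell_i}v_{i,j}\,z_j .
\]
The matrices $K(\beta_i,H)$ are supported on disjoint sets of rows and on disjoint sets of columns. The $i$th one has an invertible submatrix of size $\ell_i+2\le w$.

Let $\beta_0$ be any bilinear map, and let $I\subseteq\{1,\dots,k\}$ have $k-cw^2$ elements. Consider the minor of $K(\beta_0+\sum_i\tau_i\beta_i,H)$ on the rows and columns of the chosen submatrices with $i\in I$. Its size is at least $\ell+2k-cw^3$. It is a polynomial in $(\tau_i)_{i\in I}$ alone, and its coefficient of $\prod_{i\in I}\tau_i^{\ell_i+2}$ is nonzero. So the set of $\tau\in\RR^k$ violating the inequality in (G3) projects into a hypersurface on every set of $k-cw^2$ coordinates. Its dimension is therefore less than $k-cw^2$.

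Since $\beta_0$ was arbitrary, the maps $\beta$ that fail for this $H$ have codimension greater than $cw^2$. The pencil $H$ has only $cw^2$ parameters.

(G4) This says that $X\mapsto\sum_iC_i^TXC_i$ is injective on $\Sym^k$. The condition is Zariski open, and it holds for $C_1=[I_k\ 0]$ and $C_2=\dots=C_c=0$.
\end{proof}

We fix such a map $\beta$ for the rest of the paper.

\section{Functions on the zero set}\label{sec:zeroset}

Let $Z=\{(u,v):\beta(u,v)=0\}$. We call $u$ and $v$ \emph{neighbors} if $(u,v)\in Z$. The neighbors of $u$ form a subspace $Z_u\subseteq\RR^\ell$, and those of $v$ form a subspace $Z_v\subseteq\RR^k$. Both have codimension at most $c$. A $p\times q$ \emph{grid} is a pair of lists $u_1,\dots,u_p$ and $v_1,\dots,v_q$, with repetitions allowed, such that every $(u_i,v_j)$ lies in $Z$.

Call a list $u_1,\dots,u_p$ \emph{free} if $v\mapsto(\beta(u_1,v),\dots,\beta(u_p,v))$ maps onto $\RR^{cp}$. Free lists in $\RR^\ell$ are defined in the same way. Freeness is a Zariski open condition, and the space of common neighbors of a free list varies analytically with the list.

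\begin{lemma}\label{lem:free}
Consider a free list of $p\ge0$ vectors in $\RR^k$ or in $\RR^\ell$, and a subspace $L$ of the same space with codimension at most $k-c(p+2)$. Then the vectors that extend the list to a free list are dense in $L$. In particular this holds if $p\le n$ and $L$ has codimension at most $c$.
\end{lemma}

\begin{proof}
We treat $\RR^k$; the other case is identical. Let $E$ be the span of the $cp$ independent vectors $C_i^Tu_j$. A vector $u$ fails to extend the list exactly when $C_z^Tu\in E$ for some $z\ne0$. For fixed $z$ this defines a subspace of codimension at least $k-c-cp$, by (G1). The union over $z$ has codimension greater than $k-c(p+2)$, so its dimension is less than that of $L$.
\end{proof}

A \emph{box} is a product $\Omega\times\Omega'$ that meets $Z$, where $\Omega\subseteq\RR^k$ and $\Omega'\subseteq\RR^\ell$ are connected open sets of free vectors. Inside a box, $Z$ is an analytic manifold of codimension $c$, and its projections to $\RR^k$ and $\RR^\ell$ are submersions. Consequently, given dense open subsets of $\Omega$ and $\Omega'$, their product contains a box. To \emph{shrink} a box is to replace it by a box contained in it.

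The \emph{rank} of a function $g(u,v)$ is its rank as an infinite matrix. The next lemma shows that a function of small rank is determined by its first order behavior along $Z$.

\begin{lemma}\label{lem:vanish}
Let $g$ be an analytic function on a box that vanishes on $Z$. Suppose that either
\begin{itemize}
\item[(i)] $g$ has rank at most $5$, or
\item[(ii)] $g$ has rank at most $m+\ell$, and its differential also vanishes on $Z$.
\end{itemize}
Then $g=0$.
\end{lemma}

\begin{proof}
Suppose $g\ne0$. Near a point of $Z$, take analytic coordinates $(y,\zeta)$ with $\zeta=\beta(u,v)$. Write $g=P_y(\zeta)+O(\|\zeta\|^{e+1})$, where $P_y$ is a form of degree $e$ that is nonzero for some $y$. We have $e\ge1$ in case (i) and $e\ge2$ in case (ii). Choose a point $(u_0,v_0)\in Z$, with coordinate $y_0$, and a vector $z$ such that $P_{y_0}(z)\ne0$.

By Lemma~\ref{lem:free} there are $u_1,\dots,u_n\in Z_{v_0}$ such that $u_0,\dots,u_n$ is free. Hence there are $v_1,\dots,v_n\in Z_{u_0}$ with $\beta(u_i,v_j)=\delta_{ij}z$ for $1\le i,j\le n$. For $x,x'\in\RR^n$, the value of $\beta$ at $(u_0+\eps\sum x_iu_i,\ v_0+\eps\sum x'_jv_j)$ is $\eps^2(x^Tx')z$. Therefore
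\[
\lim_{\eps\to0}\ \eps^{-2e}g\Bigl(u_0+\eps\sum x_iu_i,\ v_0+\eps\sum x'_jv_j\Bigr)=P_{y_0}(z)\,(x^Tx')^e.
\]
Rank cannot increase in a pointwise limit, and the right side has rank $\binom{n+e-1}{e}$. This contradicts \eqref{eq:numbers} in both cases.
\end{proof}

We will also need to separate variables on $Z$.

\begin{lemma}\label{lem:split}
Let $\varphi$ be an analytic function on the part of $Z$ inside a box. Suppose that
\[
\varphi(u,v)-\varphi(u',v)=\varphi(u,v')-\varphi(u',v')
\]
for every $2\times2$ grid in the box. Then, after shrinking, $\varphi(u,v)=\varphi_1(u)+\varphi_2(v)$ with $\varphi_1,\varphi_2$ analytic.
\end{lemma}

\begin{proof}
Fix $(u_0,v_0)\in Z$ in the box $\Omega\times\Omega'$. By Lemma~\ref{lem:free} there are $u_1,u_2\in Z_{v_0}\cap\Omega$ such that $u_0,u_1,u_2$ is free. For $u$ near $u_0$ put
\[
\varphi_1(u)=\varphi(u,v')-\varphi(u_1,v'),
\]
where $v'\in\Omega'$ is a common neighbor of $u$ and $u_1$. By hypothesis the choice of $v'$ does not matter. It can be made analytically, so $\varphi_1$ is analytic.

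Let $(u,v)\in Z$ be near $(u_0,v_0)$, and let $\dot u\in Z_v$ be near $u_2$. The list $u,u_1,\dot u$ is close to $u_0,u_1,u_2$, so it has a common neighbor $v'\in\Omega'$. For small $\eps$,
\[
\varphi(u+\eps\dot u,v)-\varphi(u,v)=\varphi(u+\eps\dot u,v')-\varphi(u,v')=\varphi_1(u+\eps\dot u)-\varphi_1(u).
\]
So the derivative of $\varphi-\varphi_1$ in the direction $(\dot u,0)$ vanishes. This holds for all $\dot u$ in a nonempty open subset of $Z_v$, and hence for all $\dot u\in Z_v$. Thus $\varphi-\varphi_1$ is locally constant on the fibers of the submersion $Z\to\RR^\ell$, and near $(u_0,v_0)$ it is an analytic function of $v$.
\end{proof}

\section{Analytic factorizations}\label{sec:analytic}

Let $\Omega\subseteq\RR^k$ and $\Omega'\subseteq\RR^\ell$ be open sets of free vectors, not necessarily connected. An \emph{analytic factorization} on $\Omega\times\Omega'$ is a pair of analytic maps $a:\Omega\to\RR^{m\times r}$ and $b:\Omega'\to\RR^{m\times s}$, for some $r$ and $s$, such that
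\[
Q(u,v):=a(u)^Tb(v)\qquad\text{satisfies}\qquad\|Q(u,v)\|=\|\beta(u,v)\|.
\]
Equivalently, $A=aa^T$ and $B=bb^T$ factor $M_\beta$ on this set. Recall that $m=k+\ell-2$. Row type means that for each $u$, the columns of all the matrices $Q(u,v)$ span a space of dimension at most $t$. Column type is the transposed condition.

\subsection{The normal pencil}
Since $Q$ vanishes on $Z$, at each $(u,v)\in Z$ in its domain there is a unique pencil $H_{u,v}:\RR^c\to\RR^{r\times s}$ with $dQ=H_{u,v}\circ d\beta$. We call it the \emph{normal pencil}. It depends analytically on $(u,v)\in Z$. Comparing second order terms in $\|Q\|^2=\|\beta\|^2$ gives
\begin{equation}\label{eq:isometry}
\|H_{u,v}(z)\|=\|z\|\qquad\text{for all }z\in\RR^c.
\end{equation}
The following observation is an infinitesimal relative of the dimension count used by Li and Shu \cite{LS} for lifts of the Euclidean ball.

\begin{lemma}\label{lem:shape}
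If an analytic factorization has row type on a box, then its normal pencils there have height at most $t$ and width greater than $t$. For column type, height and width are exchanged. In particular it cannot have both types on a box.
\end{lemma}

\begin{proof}
Since $u$ is free, every $H_{u,v}(z)$ is a derivative of $Q(u,\cdot)$. So row type gives height at most $t$. By \eqref{eq:isometry} the pencil is injective, so the product of its height and width is at least $c>t^2$.
\end{proof}

The \emph{pencil of a grid} is the block pencil $z\mapsto\bigl(H_{u_i,v_j}(z)\bigr)_{i,j}$. The bound on the size of the factorization restricts it severely.

\begin{lemma}\label{lem:grid}
Consider a $p\times q$ grid in $\Omega\times\Omega'$ with $p,q\le t+1$. If its pencil has height at least $w$, then its pencil has rank at most two.
\end{lemma}

\begin{proof}
Let $H$ be the pencil of the grid, and put $L=\bigcap_jZ_{v_j}$ and $L'=\bigcap_iZ_{u_i}$. For $\dot u\in L$ and $\dot v\in L'$ we have $\beta(u_i+\eps\dot u,v_j+\eps\dot v)=\eps^2\beta(\dot u,\dot v)$. Hence
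\[
\lim_{\eps\to0}\eps^{-2}\,a(u_i+\eps\dot u)^Tb(v_j+\eps\dot v)=H_{u_i,v_j}(\beta(\dot u,\dot v)).
\]
Let $\dot u$ and $\dot v$ run over bases of $L$ and $L'$. The matrix with blocks $H(\beta(\dot u,\dot v))$ is then a limit of matrices of rank at most $m$, so it has rank at most $m$.

Suppose $H$ has rank at least three. For generic matrices $X$ and $Y$ of suitable formats, $H'=XHY$ is a $w\times w$ pencil of height $w$ and rank at least three. The matrix with blocks $H'(\beta(\dot u,\dot v))$ also has rank at most $m$. Up to changes of basis, it arises from $K(\beta,H')$ by deleting at most $c(t+1)$ block rows and at most $c(t+1)$ block columns. By (G3) and \eqref{eq:numbers},
\[
m\ge\ell+2k-cw^3-2cw(t+1)\ge k+\ell,
\]
a contradiction.
\end{proof}

\subsection{The two types}
We come to the central statement of the paper.

\begin{theorem}\label{thm:dichotomy}
Every analytic factorization on a box has row type or column type.
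\end{theorem}

\begin{proof}
Suppose it has neither type. We will find a normal form for $Q$ and deduce that $m\ge k+\ell-1$.

Let $R(u)$ be the span of the columns of all $Q(u,v)$, $v\in\Omega'$. By analyticity it does not change when $\Omega'$ is made smaller. Its dimension takes its maximum, which exceeds $t$, on a dense open subset of $\Omega$. After shrinking, $R(u)$ has an analytic orthonormal basis, and we multiply $a(u)$ on the right by the matrix of this basis. This does not change $\|Q\|$. We treat $b$ in the same way. We may therefore assume that $r,s>t$, that no nonzero $x$ makes $x^TQ(u,\cdot)$ vanish on a nonempty open set, and that no nonzero $y$ makes $Q(\cdot,v)y$ vanish on one.

\smallskip
\emph{Step 1: after shrinking, every normal pencil has height and width at least $w+1$.}

We first claim that some $1\times(t+1)$ grid has a pencil of height greater than $t$. Otherwise, for each $u$ having a neighbor in $\Omega'$, the sum $W(u)$ of the column spaces of the pencils $H_{u,v}$ has dimension at most $t<r$. Choose $u_0$ maximizing this dimension. Finitely many neighbors of $u_0$ account for $W(u_0)$, and they can be continued analytically as $u$ moves. By maximality, $W(u)$ is analytic near $u_0$. So there is an analytic unit vector $x(u)\perp W(u)$. The entries of $x(u)^TQ(u,v)$ have rank at most $m$, and they vanish on $Z$ together with their differentials. By Lemma~\ref{lem:vanish} they are zero, contrary to our assumption. This proves the claim.

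By Lemma~\ref{lem:grid}, the pencil of this grid has rank at most two. By Lemma~\ref{lem:pencil}(ii), the values of one of its columns span more than $t/2=w$ dimensions. So some $H_{u,v}$ has height at least $w+1$. This is an open condition, and we shrink the box so that it holds everywhere.

In the new box, the transposed claim gives a $(t+1)\times1$ grid whose pencil has width greater than $t$. Its height is at least $w+1$, so Lemma~\ref{lem:grid} applies again. As before we find a normal pencil of width at least $w+1$, and shrink.

\smallskip
\emph{Step 2: a normal form along $Z$.}

Since $w+1\ge4$, Lemmas~\ref{lem:grid} and~\ref{lem:pencil}(iii) apply to the pencil of every $2\times2$ grid. They give
\begin{equation}\label{eq:cross}
H_{u_i,v_j}(z)=x_i\,\gamma_j(z)^T+\alpha_i(z)\,y_j^T .
\end{equation}
Lemma~\ref{lem:pencil}(iii) also attaches lines $\RR x$ and $\RR y$ to each single normal pencil. By \eqref{eq:cross}, the first depends only on $u$ and the second only on $v$.

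These lines vary analytically. Indeed, for generic $z,z'$ the matrices $H_{u,v}(z)$ and $H_{u,v}(z')$ have rank two and different images. This persists nearby, and the two images then meet exactly in $\RR x$. The line $\RR y$ is handled by transposing. After shrinking and multiplying $a$ and $b$ on the right by analytic orthogonal matrices, both lines are spanned by the first coordinate vector. Thus
\[
H_{u,v}(z)=\begin{bmatrix}h(u,v)^Tz&(\widetilde\Gamma(u,v)z)^T\\ \widetilde\Lambda(u,v)z&0\end{bmatrix},
\]
where $\widetilde\Gamma$ and $\widetilde\Lambda$ have rank at least $w$ by Step~1. For each $2\times2$ grid, \eqref{eq:cross} now reads
\begin{equation}\label{eq:blocks}
\widetilde\Gamma(u_i,v_j)=\xi_i\Gamma_j,\qquad \widetilde\Lambda(u_i,v_j)=\eta_j\Lambda_i,\qquad h(u_i,v_j)=\xi_if'_j+\eta_jf_i,
\end{equation}
for some nonzero scalars $\xi_i,\eta_j$, matrices $\Gamma_j,\Lambda_i$ and vectors $f_i,f'_j$.

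Shrink so that some entry of $\widetilde\Gamma$ is nonzero and of constant sign. By \eqref{eq:blocks}, Lemma~\ref{lem:split} applies to the logarithm of its absolute value. We obtain a positive analytic function $\xi(u)$ with $\xi_1/\xi_2=\xi(u_1)/\xi(u_2)$ on every grid. In the same way we obtain $\eta(v)$. By \eqref{eq:blocks}, the matrix $\widetilde\Gamma/(\xi\eta)$ depends only on $v$, the matrix $\widetilde\Lambda/(\xi\eta)$ depends only on $u$, and Lemma~\ref{lem:split} applies to the entries of $h/(\xi\eta)$. After shrinking,
\begin{equation}\label{eq:normal}
H_{u,v}(z)=\xi(u)\eta(v)\begin{bmatrix}(f(u)+f'(v))^Tz&(\Gamma(v)z)^T\\ \Lambda(u)z&0\end{bmatrix},
\end{equation}
where all the functions are analytic, and
\begin{equation}\label{eq:largerank}
\rank\Gamma(v)\ge d+2,\qquad\rank\Lambda(u)\ge d+2\qquad\text{for all }u\in\Omega,\ v\in\Omega'.
\end{equation}

\smallskip
\emph{Step 3: the subspaces}
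\[
D=\{g\in\RR^k:\Gamma(v)\beta(g,v)=0\ \ \forall v\in\Omega'\},\qquad
D'=\{g\in\RR^\ell:\Lambda(u)\beta(u,g)=0\ \ \forall u\in\Omega\}
\]
\emph{satisfy $\dim D+\dim D'\le1$.}

By \eqref{eq:isometry} and \eqref{eq:normal}, on $Z$ we have
\begin{equation}\label{eq:gram}
(f+f')(f+f')^T+\Lambda^T\Lambda+\Gamma^T\Gamma=(\xi\eta)^{-2}I_c .
\end{equation}
Each entry of the difference of the two sides is a function of rank at most $5$. By Lemma~\ref{lem:vanish}, \eqref{eq:gram} holds on the whole box. Take its difference between two values of $u$, and then between two values of $v$. This shows that $\Delta f\,\Delta f'^T+\Delta f'\,\Delta f^T$ is a multiple of $I_c$, where $\Delta f$ and $\Delta f'$ are the increments. Its rank is at most $2<c$, so it vanishes, and one of the increments is zero. Hence $f$ or $f'$ is constant.

The rest of this step is symmetric in $u$ and $v$, so we may assume that $f'$ is constant. Absorbing it into $f$, we take $f'=0$. We will use twice that two singular psd matrices differing by a multiple of the identity are equal.

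Suppose $0\ne g\in D$. Then $\beta(g,v)\neq0$ for a dense set of $v$, so $\Gamma(v)^T\Gamma(v)$ is singular for all $v\in\Omega'$. By \eqref{eq:gram} it is therefore constant. Its kernel contains the image of $\beta(g,\cdot)$, so $\rank\Gamma\le d$ by (G2). This contradicts \eqref{eq:largerank}. Hence $D=0$.

Next consider $T(u)=f(u)f(u)^T+\Lambda(u)^T\Lambda(u)$. By \eqref{eq:gram}, its values differ by multiples of the identity. So it is either positive definite somewhere or constant. In both cases its kernel is a fixed subspace $E$ for all $u$ in a nonempty open set. For these $u$, the space $E=\ker\Lambda(u)\cap f(u)^\perp$ has codimension at most one in $\ker\Lambda(u)$.

Suppose $D'$ contains a plane $D_0$. The linear map
\[
D_0\to\RR^c/E,\qquad g\mapsto\beta(u,g)+E,
\]
has rank at most one for $u$ in an open set, and hence for all $u$. By Lemma~\ref{lem:pencil}(i), these maps have a common nonzero kernel vector or have their images in a common line. Either way, $\beta(\cdot,g)$ has rank at most $\dim E+1$ for some $g\ne0$. By (G2) we get $\dim E\ge c-d-1$, so $\rank\Lambda(u)\le d+1$ on an open set. This contradicts \eqref{eq:largerank}. Hence $\dim D'\le1$.

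\smallskip
\emph{Step 4: counting dimensions.}

Separate the first columns by writing $a=[a_1\ a_*]$ and $b=[b_1\ b_*]$. By \eqref{eq:normal}, the functions
\[
a_*^Tb_*,\qquad b_*^Ta_1-\xi\eta\,\Gamma\beta,\qquad a_*^Tb_1-\xi\eta\,\Lambda\beta
\]
vanish on $Z$ together with their differentials. Their entries have rank at most $m$, $m+k$ and $m+\ell$, respectively. By Lemma~\ref{lem:vanish}, all three are zero on the box.

Let $R_*$ and $T_*$ be the subspaces of $\RR^m$ spanned by the columns of all $a_*(u)$ and of all $b_*(v)$, respectively. The first identity says that $R_*\perp T_*$. By the second, $\dim T_*$ is at least the rank of the matrix with rows $u$, columns $(v,j)$ and entries $(\Gamma(v)\beta(u,v))_j$. These entries are linear in $u$, and $\Omega$ spans $\RR^k$, so that rank is $k-\dim D$. In the same way the third identity gives $\dim R_*\ge\ell-\dim D'$. By Step~3,
\[
m\ge\dim R_*+\dim T_*\ge k+\ell-1,
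\]
which is the desired contradiction.
\end{proof}

\subsection{Neighboring boxes}
A piecewise analytic factorization might still use one type for some columns and the other type for the rest. We rule this out by averaging the two.

\begin{proposition}\label{prop:agree}
Let $\Omega\times\Omega_1'$ and $\Omega\times\Omega'_2$ be boxes in the domain of an analytic factorization. If some $u\in\Omega$ has a neighbor in each of $\Omega_1'$ and $\Omega'_2$, then the factorization has the same type on both boxes. The same holds with rows and columns exchanged.
\end{proposition}

\begin{proof}
Suppose it has row type on the first box and column type on the second. Make $\Omega$ smaller so that each of its points has a neighbor in both $\Omega'_1$ and $\Omega_2'$.

Consider a grid with $u_1,u_2\in\Omega$, $v_1,v_2\in\Omega_1'$ and $v_3\in\Omega_2'$. By Lemma~\ref{lem:shape}, its pencil has height and width greater than $t$. So it has the form \eqref{eq:cross}. Suppose $y_1\ne0$. Since $H_{u_1,v_1}$ has width greater than one, its column space contains $x_1$, and hence also the image of $\alpha_1$. It then contains the column space of $H_{u_1,v_3}$, which contradicts the heights in Lemma~\ref{lem:shape}. So $y_1=0$, and likewise $y_2=0$. Thus
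\begin{equation}\label{eq:pure}
H_{u_i,v_j}(z)=x_i\,\gamma_j(z)^T\qquad(i,j\in\{1,2\}).
\end{equation}

Taking $u_1=u_2$, we see that the normal pencils in the first box have height one, and that their column space depends only on $u$. After shrinking the first box we may write
\[
H_{u,v}(z)=x(u)\,(\Gamma(u,v)z)^T
\]
with an analytic unit vector $x(u)$. By \eqref{eq:isometry}, $\Gamma^T\Gamma=I_c$.

Taking $v_1=v_2=v$ in \eqref{eq:pure}, we get $\Gamma(u_1,v)=\pm\Gamma(u_2,v)$ whenever $u_1$ and $u_2$ also have a common neighbor in $\Omega_2'$. So for each neighbor $v'\in\Omega_2'$ of $u$, the derivative of $\Gamma(\cdot,v)$ at $u$ vanishes along $Z_v\cap Z_{v'}$. By Lemma~\ref{lem:free}, $u$ has neighbors $v',v''\in\Omega_2'$ such that $v,v',v''$ is free. Then
$Z_v=(Z_v\cap Z_{v'})+(Z_v\cap Z_{v''})$.
Hence, after shrinking the first box again, $\Gamma$ depends only on $v$. Lemma~\ref{lem:vanish} now gives $Q(u,v)=x(u)(\Gamma(v)\beta(u,v))^T$ on that box, and therefore
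\[
a(u)^T\,b(v)\Gamma(v)z=x(u)\,u^TC_zv\qquad\text{for all }z\in\RR^c.
\]
The vectors $C_zv$ occurring here span $\RR^k$, by (G2). So there is a constant matrix $\Phi\in\RR^{m\times k}$ with $a(u)^T\Phi=x(u)u^T$.

Put $b'(v)=\Phi\,[C_1v\ \cdots\ C_cv]$. Then $a(u)^Tb'(v)=x(u)\beta(u,v)^T$ for \emph{every} $v\in\RR^\ell$. Thus $a$ and $\frac{1}{\sqrt2}[\,b\ \ b'\,]$ form an analytic factorization on the box $\Omega\times\Omega_2'$. Its normal pencils have height greater than $t$ because of $b$, and width at least $c>t$ because of $b'$. By Lemma~\ref{lem:shape} it has neither type, which contradicts Theorem~\ref{thm:dichotomy}.

The grid pencils used above have both height and width greater than $t$. So Lemma~\ref{lem:grid} applies equally after exchanging rows and columns, as does the rest of the argument.
\end{proof}

\section{Passing to a finite matrix}\label{sec:finite}

\subsection{Arbitrary factorizations}
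We use two standard facts of semialgebraic geometry \cite{BCR,vdD}. First, one can choose a point from each nonempty member of a semialgebraic family of sets, semialgebraically in the parameters. Second, a semialgebraic map on an open subset of Euclidean space is analytic off the zero set of a nonzero polynomial, and within a semialgebraic family of maps the degree of this polynomial can be bounded.

Given a size $m$ factorization $(A,B)$ of $M_\beta$ on a product set, let
\[
\cU=\spn\{(A(u),uu^T)\}\subseteq\Sym^m\times\Sym^k,\qquad
\cV=\spn\{(B(v),vv^T)\}\subseteq\Sym^m\times\Sym^\ell.
\]
Call $X\in\Sym^m_+$ \emph{admissible for $u$} if $(X,uu^T)\in\cU$, and define admissibility for $v$ using $\cV$. The function $M_\beta(u,v)$ is bilinear in $uu^T$ and $vv^T$. Hence any choice of admissible matrices is again a factorization of $M_\beta$.

\begin{lemma}\label{lem:notboth}
No size $m$ factorization of $M_\beta$ has both types on a box.
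\end{lemma}

\begin{proof}
Suppose $(A,B)$ does. We may assume that the box is a product of balls, and we form $\cU$ and $\cV$ from this box only. Let $\bar A$ and $\bar B$ be finite sums of row factors and of column factors from the box, with the largest possible ranges. Then $\rank(A(u)\bar B)\le t$ and $\rank(\bar AB(v))\le t$ on the box. Choose admissible matrices $\widetilde A(u)$ and $\widetilde B(v)$ semialgebraically, subject to these two rank conditions. Their ranges lie in those of $\bar A$ and $\bar B$, so $(\widetilde A,\widetilde B)$ has both types. Their psd square roots are analytic on a smaller box, which contradicts Lemma~\ref{lem:shape}.
\end{proof}

\begin{lemma}\label{lem:global}
There is an integer $\Delta$ with the following property. For every size $m$ factorization of $M_\beta$ there are nonzero polynomials $P(u)$ and $P'(v)$ of degree at most $\Delta$ such that the factorization has row type on all boxes where $PP'$ has no zero, or has column type on all such boxes.
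\end{lemma}

\begin{proof}
Choose an admissible matrix $\widetilde A(u)$ of maximal rank, semialgebraically in the pair $(\cU,u)$. Here $\cU$ ranges over a finite union of Grassmannians. The admissible matrices for $u$ form a convex set, so $\range A(u)\subseteq\range\widetilde A(u)$. Choose $\widetilde B(v)$ similarly. By monotonicity of the rank of a product, it suffices to prove the statement for $(\widetilde A,\widetilde B)$.

The square roots of $\widetilde A$ and $\widetilde B$ are analytic off the zero sets of nonzero polynomials $P$ and $P'$ of uniformly bounded degree. Multiplying by fixed polynomials, we may assume that $P$ and $P'$ vanish at all vectors that are not free. Each point of $Z$ with $PP'\ne0$ lies in a box formed by connected components of $\{P\ne0\}$ and $\{P'\ne0\}$. On this box the factorization has exactly one type, by Theorem~\ref{thm:dichotomy} and Lemma~\ref{lem:shape}. We must show that any two such points $(u_1,v_1)$ and $(u_2,v_2)$ give the same type.

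By Lemma~\ref{lem:free}, $u_1$ and $u_2$ have a free common neighbor $v$. Move $v$ slightly so that $P'(v)\ne0$. By freeness we can then move $u_1,u_2$, and after them $v_1,v_2$, so that all four neighbor relations are kept. These four vectors stay in their components. Now apply Proposition~\ref{prop:agree} to each step of the chain $(u_1,v_1)$, $(u_1,v)$, $(u_2,v)$, $(u_2,v_2)$.
\end{proof}

The degree bound lets us test the type on finitely many boxes that are chosen in advance.

\begin{corollary}\label{cor:testboxes}
There are boxes $\Theta_1,\dots,\Theta_J$ such that every size $m$ factorization of $M_\beta$ satisfies exactly one of the following:
\begin{itemize}
\item[(R)] it has row type on some $\Theta_j$;
\item[(C)] it has column type on some $\Theta_j$.
\end{itemize}
\end{corollary}

\begin{proof}
The pairs $(P,P')$ of polynomials of degree at most $\Delta$ with coefficient vectors of norm one form a compact set. For each pair there is a bounded box on whose closure $PP'$ has no zero, and the same box serves for all nearby pairs. So finitely many boxes serve for all pairs, and Lemma~\ref{lem:global} gives (R) or (C).

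Suppose that Lemma~\ref{lem:global} gives row type for some factorization. Every $\Theta_j$ contains a box where $PP'$ has no zero, so (C) would contradict Lemma~\ref{lem:notboth}. The other case is symmetric.
\end{proof}

\subsection{A separating invariant}
Compactness now turns the two types into the sign of a polynomial in finitely many factors.

\begin{proposition}\label{prop:invariant}
There are finite sets $U\subset\RR^k$ and $V\subset\RR^\ell$ of nonzero vectors, a number $\eps>0$, and an invariant $\delta$ of the factors indexed by $U$ and $V$, such that:
\begin{itemize}
\item[(i)] $\delta\ne0$ whenever $A(u),B(v)\in\Sym^m_+$ satisfy $|\langle A(u),B(v)\rangle-M_\beta(u,v)|\le\eps$ on $U\times V$;
\item[(ii)] $\delta(\cF)>0>\delta(\cF')$ for the factorizations of Example~\ref{ex:two};
\item[(iii)] every size $m$ factorization of $M_\beta$ with $\delta<0$ satisfies \textup{(C)}.
\end{itemize}
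\end{proposition}

\begin{proof}
Let $\kappa=1+\max\{M_\beta(u,v):\|u\|=\|v\|=1\}$. Let $\cK$ be the set of all assignments of matrices $A(u),B(v)\in\Sym^m_+$ to the nonzero vectors such that
\[
\trace A(u)\le m\|u\|^2,\qquad\trace B(v)\le\kappa\|v\|^2.
\]
It is compact in the product topology. Rank bounds are closed conditions, so Corollary~\ref{cor:testboxes} splits the factorizations of $M_\beta$ in $\cK$ into disjoint compact sets $\cK_R$ and $\cK_C$.

Fix $j$. No point of $\cK_C$ has row type on $\Theta_j$. So by \eqref{eq:sigma}, at each point of $\cK_C$ some function $\sigma_{t+1}\bigl(A(u)\sum_iB(v_i)\bigr)$, with all $(u,v_i)\in\Theta_j$, is positive. By compactness, a finite sum $\theta_j$ of such functions is positive on all of $\cK_C$. The invariant $\theta=\prod_j\theta_j$ is nonnegative, is positive on $\cK_C$, and vanishes on every factorization satisfying (R). Define $\theta'$ with the two types exchanged, and put $\delta=\theta'-\theta$. Then $\delta$ has no zero on $\cK_R\cup\cK_C$, and (iii) holds.

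For finite sets $U,V$ containing the vectors that occur in $\delta$, and for $\eps>0$, consider the points of $\cK$ where $\delta=0$ and the inequalities in (i) hold. These closed sets form a directed family with empty intersection, so one of them is empty. Fix its $U,V,\eps$, and decrease $\eps$ until $\eps\le\|u\|^2\|v\|^2$ on $U\times V$.

Now take any factors as in (i). Apply Lemma~\ref{lem:rescale} to them with $\omega_u=\|u\|^2$, and assign the zero matrix to all other vectors. This gives a point of $\cK$ with the same inner products on $U\times V$ and the same value of $\delta$. Hence $\delta\ne0$, which proves (i).

Finally, $\cF$ satisfies (R) and $\cF'$ satisfies (C). So $\delta(\cF)\ge0\ge\delta(\cF')$, and both inequalities are strict by (i).
\end{proof}

The proposition remains true when $U$ and $V$ are enlarged. By (G4), we may and do assume that the row factors of $\cF$ on $U$ span $\Sym^k$, and that so do its column factors on $V$.

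\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace each $u\in U$ and $v\in V$ by nearby rational vectors $\hat u$ and $\hat v$ such that no $\beta(\hat u,\hat v)$ is zero. The matrix $M=(M_\beta(\hat u,\hat v))$ is positive and rational, and Example~\ref{ex:two} gives factorizations of it of sizes $k$ and $\ell$. If the perturbation is small enough, then the entries move by less than $\eps$, the spanning conditions persist, and $\delta$ still has opposite signs at the two factorizations.

The spanning conditions give $\rank(M)=\binom{k+1}{2}$, and hence $\rankpsd(M)=k$. Let $\ell\le m'\le k+\ell-2$. By Proposition~\ref{prop:invariant}(i), $\delta$ is a continuous function without zeros on $\SF_{m'}(M)/GL(m')$. So the two factorizations lie in different components. Multiplying $M$ and all row factors by a common denominator of the entries of $M$ makes the matrix integral and does not change these spaces.
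\end{proof}

\section{Spurious local minima}\label{sec:minima}

Proposition~\ref{prop:invariant}(i) shows that the error cannot stay small along a path on which $\delta$ changes sign. To obtain a spurious minimum, we add columns until the side $\delta<0$ just ceases to contain an exact factorization.

\begin{lemma}\label{lem:kill}
After enlarging $U$ and $V$, there is a finite set $G\subset\RR^k$ such that the matrix
\[
N_1=\Bigl[\ \bigl(M_\beta(u,v)\bigr)_{u\in U,\,v\in V}\quad\bigl((u^Tg)^2\bigr)_{u\in U,\,g\in G}\ \Bigr]
\]
has no size $m$ factorization with $\delta\le0$.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:rescale} and compactness, as in the proof of Proposition~\ref{prop:invariant}, there is a size $m$ factorization $(A,B)$ of $M_\beta$ with $\delta\le0$, together with matrices $E(g)\in\Sym^m_+$ such that $\langle A(u),E(g)\rangle=(u^Tg)^2$ for all $u$ and $g$. Put $B'(v)=\sum_iE(C_iv)$. The whole segment from $(A,B)$ to $(A,B')$ consists of factorizations of $M_\beta$, so $\delta<0$ along it. By Proposition~\ref{prop:invariant}(iii), $(A,B')$ has column type on some box.

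Let $(u_0,v)\in Z$ lie in this box. Since $v$ is free, there are $u_1,\dots,u_c$ near $u_0$ such that $\beta(u_i,v)$ is a nonzero multiple of $e_i$. Then $\langle A(u_i),E(C_jv)\rangle$ is nonzero exactly when $i=j$. So the ranges of $A(u_i)$ and $E(C_jv)$ are orthogonal exactly when $i\ne j$. It follows that $\bigl(\sum_iA(u_i)\bigr)B'(v)$ has rank at least $c>t$, which contradicts column type.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minima}]
Obtain $N_0$ from $N_1$ by replacing each column indexed by $G$ with a copy of the first column. Let $N_\tau=(1-\tau)N_0+\tau N_1$ for $\tau\in[0,1]$. Each $N_\tau$ has a size $k$ factorization with row factors $uu^T$, and it agrees with $M_\beta$ on $U\times V$. So it has rank $\binom{k+1}{2}$ and psd rank $k$.

Let $\mathcal N$ be the set of matrices of this format that have a size $\ell$ factorization with $\delta\le0$. It is closed by Lemma~\ref{lem:rescale}. It contains $N_0$, because of $\cF'$, and it does not contain $N_1$. Let $\tau^*<1$ be the largest $\tau$ with $N_\tau\in\mathcal N$. For $\tau$ slightly larger than $\tau^*$, the distance $\rho$ from $N:=N_\tau$ to $\mathcal N$ satisfies $0<\rho<\eps$.

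Take a point of $\mathcal N$ nearest to $N$, and a size $\ell$ factorization of it with $\delta\le0$. These factors minimize the error on the set $\{\delta\le0\}$, and their error is $\rho^2$. By Proposition~\ref{prop:invariant}(i), the error exceeds $\eps^2$ wherever $\delta=0$. So the minimizer lies in the open set $\{\delta<0\}$ and is a local minimum. Every point of smaller error has $\delta>0$, and a path to such a point must cross $\{\delta=0\}$.
\end{proof}

\section{Open questions}\label{sec:open}

We have not tried to optimize the constant $10^5$. Some restriction on $k$ is needed in Theorem~\ref{thm:main}, since its conclusion fails for $k=\ell=2$ by \cite[Proposition~7.9]{FGPRT}. For $k=\ell=3$, the examples of \cite{CS} and Proposition~\ref{prop:upper} leave two possible values for the worst-case size, namely $4$ and $5$.

\begin{problem}
Does Corollary~\ref{cor:main}(i) hold for every $k\ge3$?
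\end{problem}

Theorem~\ref{thm:main} gives disconnected spaces at sizes up to order $k^{6/5}$ for matrices of psd rank $k$. We know no upper limit that depends on $k$ alone.

\begin{problem}
Is there a function $f$ such that $\SF_m(M)/GL(m)$ is connected whenever $m\ge f(\rankpsd(M))$?
\end{problem}

Finally, our proof gives no useful bound on the number of rows and columns.

\begin{problem}
Can the matrix in Theorem~\ref{thm:main} be chosen with a number of rows and columns that is polynomial in $k$?
\end{problem}

\end{document}
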